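\documentclass{article}
\usepackage{amsfonts,amsmath}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Smoothing kernels and shocks in a non-linear water-tank observer near rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the observer of Auroux and Bonnabel for the shallow water equations, which convolves the height error with smooth isotropic kernels before feeding it back. We ask for which kernels the non-linear observer converges locally. The fluid to be estimated is at rest, in a periodic box or in a square tank where convolutions are defined by reflection. The initial error is analytic, with potential velocity. Let $e^{-\mu(|\xi|)}$ be the Fourier transform of the height kernel, with $\mu$ non-decreasing, and let that of the velocity kernel lie between $0$ and a multiple of it. If $\int^\infty\mu(r)r^{-2}dr<\infty$, small errors decay faster than any power of time. When $\mu$ is a positive power of $r$ times powers of iterated logarithms, this condition is also necessary: if it fails, some arbitrarily small errors form shocks. The original Gaussian design fails in a stronger sense. One fixed Fourier mode, of high enough frequency, forms a shock for a sequence of amplitudes $\eps\to0$, and we find the sharp constant in the shortest lifespan $\exp((c+o(1))\log^2\eps)$. A suitable compactly supported cut-off of the Gaussian restores local convergence.
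\end{abstract}

\section{Introduction}

This study starts from the problem of estimating the currents in a water tank from measurements of the surface height. Auroux and Bonnabel \cite{AB} proposed a copy of the Saint-Venant equations, corrected by convolutions of the height error with Gaussian kernels. They studied the linearization around a fluid at rest, and left the non-linear system open. Their linear argument applies to every smooth kernel with positive Fourier coefficients, so it sets no limit on how strongly the measurements may be smoothed. We ask whether the non-linear system sets one.

Non-linear convergence has since been proved for other correction terms. Giesselmann, Gugat and Kunkel \cite{GGK} obtain exponential convergence for one-dimensional barotropic flows, including Saint-Venant flows, under smallness assumptions and with a pointwise correction. A discrete version is studied in \cite{CG}, and a kinetic observer in \cite{BMPS}. Observers for viscous and for dispersive models are considered in \cite{AAR,VMA}. Coarse measurements suffice for the two-dimensional Navier--Stokes equations \cite{AOT}, where viscosity damps the scales that are not measured.

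A related question is whether damping prevents the shocks found by Lax \cite{Lax}. For small data, friction does \cite{STW}. So do non-local alignment forces \cite{CCTT}, which contain a local friction. Damping rates that vanish like a power of the frequency are treated in the theory of regularity-loss systems \cite{HK}. With a smooth kernel the rate vanishes faster than any power. We know of no earlier criterion for the global existence of small solutions in this range.

Our first contribution is such a criterion, for a fluid at rest and analytic errors with potential velocity. If the height gain at frequency $k$ is $e^{-\mu(|k|)}$, with $\mu$ non-decreasing, the observer converges locally as soon as
\begin{equation}\label{DC}
\int_1^\infty\frac{\mu(r)}{r^2}\,dr<\infty .
\end{equation}
This is the classical condition of non-quasi-analyticity. In dyadic form it is also Bruno's small divisor condition \cite{Bruno}. The proof combines a concave weight with the known device of a decreasing radius of analyticity \cite{LO,Chemin}.

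The second and main contribution is a converse, for regular $\mu$ and a velocity gain dominated by the height gain. It shows that \eqref{DC} is the exact threshold on the scale of powers and iterated logarithms. For instance $\mu=r/\log^2r$ gives local convergence, whereas $\mu=r/\log r$ allows shocks from arbitrarily small errors. In the latter case every mode of the initial error can be exponentially smaller than its own damping rate. The shock appears at the end of a long chain of frequency doublings. Such chains are familiar from dyadic and averaged models of fluid equations \cite{KP,Tao}, where they are built into the non-linearity. Here the non-linearity is the physical one, and the damping selects the chain. For Gaussian kernels the construction starts from one fixed Fourier mode and gives a sharp lifespan.

Section \ref{sec:conv} describes the model and proves convergence. Section \ref{sec:shock} proves the converse. Section \ref{sec:gauss} treats the Gaussian observer, and Section \ref{sec:ccl} lists what remains open.

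\section{Water-tank system, observer, and choice of the kernel}\label{sec:conv}

\subsection{Saint-Venant model and observer}

We choose units in which gravity and the depth at rest equal $1$, and we work on $(\RR/2\pi\ZZ)^2$. This includes the tank $[0,\pi]^2$ with impermeable walls: the height and the tangential velocity are extended evenly across a wall, and the normal velocity oddly. In \cite{AB} the convolutions are truncated at the walls, but are treated as Fourier multipliers in the convergence proof. With reflection they are exactly multipliers. All our results use this convention.

The true state is $h=1$, $v=0$. For the observer of \cite{AB}, the error $U=(\eta,u)=(\hat h-1,\hat v)$ solves
\begin{equation}\label{err}
\begin{aligned}
\partial_t\eta+\nabla\cdot((1+\eta)u)&=-\varphi_h*\eta,\\
\partial_tu+(u\cdot\nabla)u+\nabla\eta&=-\varphi_v*\nabla\eta .
\end{aligned}
\end{equation}
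Throughout, $\varphi_h$ and $\varphi_v$ are real radial Schwartz functions on $\RR^2$, with Fourier transforms $m(|\xi|)$ and $b(|\xi|)$ such that
$$
m=e^{-\mu}>0,\qquad b\ge0 .
$$
We write $m_k=m(|k|)$ and $b_k=b(|k|)$.

System \eqref{err} is symmetrizable hyperbolic, and its right-hand side is a bounded operator on every Sobolev space. Thus smooth data $U^0$ with positive depth give a unique smooth solution on a maximal interval $[0,T^*)$. If $T^*<\infty$ and $|U|\le1/2$ on this interval, then $\nabla U$ is unbounded \cite[Chapter 2]{Majda}. We then say that a \emph{shock forms}.

We call $U^0$ \emph{admissible} if its velocity is the gradient of a periodic function. This property is preserved in time, and holds for the initial guess $\hat v=0$. It is necessary for convergence in $C^1$, because $\int|\operatorname{curl}u|$ is conserved, and so is $\int u$ when the curl vanishes. We measure $U=\sum_kU_ke^{ik\cdot(x,y)}$ by
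$$
\norm U_\rho=\sum_{k\in\ZZ^2}e^{\rho|k|}|U_k|,\qquad\rho>0.
$$
The observer is \emph{locally convergent for $\norm\cdot_\rho$} if every admissible $U^0$ with $\norm{U^0}_\rho$ small enough gives a global smooth solution that tends to $0$ in $C^1$.

\subsection{Convergence study on the non-linear system}

\begin{thm}\label{thm1}
Suppose that $\mu\le\bar\mu$, where $\bar\mu\ge0$ is non-decreasing and satisfies \eqref{DC}. For every $\rho>0$ there is $\delta>0$ such that, if $U^0$ is admissible and $\norm{U^0}_\rho\le\delta$, then $T^*=\infty$ and
$$
\norm{U(t)}_{\rho/2}\le C_{q,\rho}(1+t)^{-q}\norm{U^0}_\rho\qquad\text{for all }q>0,\ t\ge0 .
$$
\end{thm}

\subsection{Proof of theorem \ref{thm1}}

The letters $C$ and $c$ denote positive constants that may depend on the kernels. For admissible solutions, $U_k\in\CC\times\CC k$ and $(u\cdot\nabla)u=\nabla|u|^2/2$. Hence
\begin{equation}\label{fourier}
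\dot U_k=L_kU_k+F_k,\qquad |F_k|\le C|k|\sum_{j+l=k}|U_j||U_l| .
\end{equation}
Here $L_0=-m_0$ and, for $k\ne0$, in the basis $(1,0)$, $(0,k/|k|)$,
$$
L_k=\begin{pmatrix}-m_k&-i|k|\\-i|k|(1+b_k)&0\end{pmatrix}.
$$
The eigenvalues solve $\lambda^2+m_k\lambda+|k|^2(1+b_k)=0$, so they have negative real parts. For large $|k|$ they are
$$
\lambda_k^\pm=-\frac{m_k}2\mp i\sqrt{|k|^2(1+b_k)-m_k^2/4},
$$
with eigenvectors $e_k^\pm$ that tend to $(1,\pm1)$. Therefore
\begin{equation}\label{group}
\norm{e^{tL_k}}\le Ce^{-m_kt/2}\qquad(t\in\RR,\ |k|\text{ large}),
\end{equation}
and there is $c_0>0$ with $\norm{e^{tL_k}}\le Ce^{-c_0m_kt}$ for all $k$ and $t\ge0$. The norms $|z|_k=\sup_{t\ge0}e^{c_0m_kt}|e^{tL_k}z|$ satisfy $|z|\le|z|_k\le C|z|$, and
\begin{equation}\label{diff}
\frac d{dt}|U_k|_k\le-c_0m_k|U_k|_k+C|F_k|
\end{equation}
almost everywhere. In particular
\begin{equation}\label{duh}
\sup_{[0,T]}|U_k|+m_k\int_0^T|U_k|\le C\Big(|U_k(0)|+\int_0^T|F_k|\Big).
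\end{equation}

Estimates with exponential weights will be made on the Galerkin system that keeps only the modes $|k|\le K$. This is an ordinary differential equation, and it satisfies \eqref{fourier}--\eqref{duh}. The estimates will be uniform in $K$, and will give $|U|\le1/2$ and a bound for some norm $\norm U_\theta$ with $\theta>0$. By Ascoli's theorem a subsequence then converges, locally uniformly in time, to a smooth solution of \eqref{err} with the same bounds.

The next lemma will be used again in Section \ref{sec:gauss}.

\begin{lem}\label{lem1}
There is $c_1>0$ with the following property. Let $0<T\le\infty$ and $0<\theta_0\le1$. Let $w\ge0$ be concave and non-decreasing on $[0,\infty)$, with
\begin{equation}\label{wcond}
e^{w(2r)-2w(r)}\le m(r)+1/T\qquad(r\ge0).
\end{equation}
If $U^0$ is admissible and $X_0=\sum_ke^{2\theta_0|k|+w(|k|)}|U_k^0|\le c_1\theta_0$, then $T^*\ge T$ and
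$$
\sum_ke^{\theta_0|k|+w(|k|)}|U_k(t)|\le CX_0\qquad(0\le t<T).
$$
\end{lem}

\paragraph{Proof.} Put $x_k=e^{\theta(t)|k|+w(|k|)}|U_k|_k$, $X=\sum x_k$ and $D=\sum(m_k+1/T)x_k$, where $\theta(0)=2\theta_0$ and $\dot\theta=-C_1D$. For $|j|\le|l|$, monotonicity and concavity give
$$
w(|j+l|)\le w(|l|)+w(2|j|)-w(|j|).
$$
So, by \eqref{wcond},
$$
|j+l|\,e^{w(|j+l|)}\le2|l|\,(m_j+1/T)\,e^{w(|j|)}e^{w(|l|)} .
$$
As long as $\theta\ge0$, \eqref{fourier} and \eqref{diff} then give
$$
\dot X\le-c_0D+c_0X/T+(\dot\theta+CD)\sum_k|k|x_k .
$$
We take $C_1\ge C$, so that
\begin{equation}\label{XD}
\dot X\le-c_0D+c_0X/T .
\end{equation}
Hence $X(t)+\int_0^tD\le CX_0$ for $t<T$. If $c_1$ is small, $\theta$ stays above $\theta_0$ and $|U|\le1/2$. The lemma follows.

\medskip
We now prove the theorem. Let
$$
w(r)=\bar\mu(1)+4\int_1^\infty\min(r,\xi)\,\frac{\bar\mu(\xi)}{\xi^2}\,d\xi .
$$
This function is concave and non-decreasing, and it is $o(r)$ by dominated convergence. For $r\le1$ we have $2w(r)-w(2r)\ge\bar\mu(1)$. For $r\ge1$,
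$$
2w(r)-w(2r)\ge4\bar\mu(r)\int_r^{2r}\frac{2r-\xi}{\xi^2}\,d\xi=4(1-\log2)\bar\mu(r)\ge\bar\mu(r).
$$
Thus \eqref{wcond} holds with $T=\infty$. It also holds for $w_1=w+\rho r/2$ and $w_2=w+3\rho r/4$. Take $\theta_0=\min(1,\rho/16)$. For both weights $X_0\le C_\rho\norm{U^0}_\rho$, so the lemma applies when $\delta$ is small.

Let $x_k,X,D$ correspond to $w_1$. Since $\bar\mu(r)=o(r)$, we have $m_k^{-q}\le C_{q,\rho}e^{\rho|k|/8}$. The bound for $w_2$ then gives $\sum m_k^{-q}x_k\le M$, with $M=C_{q,\rho}\norm{U^0}_\rho$. By H\"older's inequality, $X^{q+1}\le D^qM$. So \eqref{XD} yields $\dot X\le-c_0M^{-1/q}X^{1+1/q}$, and $X(t)\le M(q/(c_0t))^q$. As $\norm U_{\rho/2}\le X\le X(0)$, the theorem is proved.

\subsection{A class of converging observers with compactly supported kernels}

\begin{prop}\label{prop1}
Theorem \ref{thm1} applies if $\varphi_h$ has compact support and $m$ is positive and non-increasing. There is also a radial $\chi\in C_c^\infty(\RR^2)$, with $\chi(0)=1$, such that it applies to $\varphi_h=\chi(\cdot/R)\,G$ for every positive radial Gaussian $G$ and every $R>0$.
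\end{prop}

\paragraph{Proof.} If $f\in L^2(\RR)$ is non-zero and vanishes on a half-line, then $\log|\hat f(r)|/(1+r^2)$ is integrable \cite[Theorem XII]{PW}. Taking $f(x)=\int\varphi_h(x,y)\,dy$ gives the first claim, with $\bar\mu=\max(\mu,0)$.

Next let $\psi\in C_c^\infty(\RR)$ be real, even and non-zero, and put $m_*(r)=\int_r^\infty\xi\hat\psi(\xi)^2d\xi$. This is an even Schwartz function, entire of exponential type, and it is positive and decreasing on $[0,\infty)$. So $m_*(|\xi|)$ is the transform of a radial $\chi\in C_c^\infty(\RR^2)$ with $\chi(0)>0$, which we normalize. The transform of $\chi(\cdot/R)G$ is a convolution of two positive functions, and is at least $c\,m_*(R(|\xi|+1))$. The second claim thus follows from the integrability of $\log m_*(r)/(1+r^2)$.

\section{Shock formation beyond the threshold}\label{sec:shock}

\subsection{Failure of local convergence}

In this section we assume that the velocity gain is dominated by the height gain:
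\begin{equation}\label{dom}
0\le b\le Cm .
\end{equation}
Let $\log_j$ be the $j$-times iterated logarithm, and $\Lambda_p(r)=\log r\,\log_2r\cdots\log_pr$.

\begin{thm}\label{thm2}
Assume \eqref{dom}. Suppose that, for large $r$, the function $r\mu''(r)$ is monotone and $\mu'(r)\ge1/\Lambda_p(r)$, for some $p\ge1$. Then for all $\rho,\delta>0$ there is $U^0=(\eps\cos Nx,0)$, with $\norm{U^0}_\rho\le\delta$, for which a shock forms.
\end{thm}

\begin{cor}\label{cor1}
Assume \eqref{dom}, and let $\mu(r)=\kappa\,r^{d_0}(\log r)^{d_1}\cdots(\log_pr)^{d_p}$ for large $r$, with $\kappa,d_0>0$ and $d_1,\dots,d_p$ real. For any $\rho>0$, the observer is locally convergent for $\norm\cdot_\rho$ if and only if \eqref{DC} holds.
\end{cor}

Indeed such a $\mu$ is eventually increasing, so Theorem \ref{thm1} applies under \eqref{DC}. If \eqref{DC} fails, Bertrand's test gives $\mu\ge cr/\Lambda_p$. Since $\mu'\sim d_0\mu/r$, we get $\mu'\ge1/\Lambda_{p+1}$ for large $r$. Finally $r\mu''$ is eventually monotone, as is every logarithmico-exponential function \cite{Hardy}. So Theorem \ref{thm2} applies.

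The following heuristics explain the threshold. A wave of frequency $k$ and amplitude $a$ lives for a time $1/m_k$. It leaves behind a wave of frequency $2k$ and amplitude about $a^2/m_k$. Each doubling thus raises $k^{-1}\log a$ by $\mu(k)/(2k)$, and these increments have an infinite sum when \eqref{DC} fails. Some harmonic should therefore become larger than its own damping rate, and break. Lemma \ref{lem2} below proves the breaking, and Lemma \ref{lem3} the doubling.

For the rest of the section the solutions are plane waves of zero mean. They depend only on $(t,x)$, the velocity is a scalar $u$, and $k\in\ZZ\setminus\{0\}$. Then $U_{-k}=\overline{U_k}$ and
$$
F_k=-ik\sum_{j+l=k}Q(U_j,U_l),\qquad Q\big((\eta,u),(\eta',u')\big)=\tfrac12(\eta u'+\eta'u,\ uu').
$$

\subsection{Breaking of a nearly monochromatic wave}

We use the Riccati equation of Lax \cite{Lax}. The difficulty is that a steepening wave might pass its energy to the low frequencies, which are strongly damped. Approximate invariance under translation by $2\pi/n$ prevents this.

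\begin{lem}\label{lem2}
There is $P\ge1$ such that the following holds for all large integers $n$. If $a=|U_n(0)|$ satisfies
\begin{equation}\label{mono}
\sum_{k\ge n}k^2m_k\le a\le n^{-4},\qquad\sum_{k\ne\pm n}|k||U_k(0)|\le n^{-P}a,
\end{equation}
then a shock forms, and $T^*\le18/(na)$.
\end{lem}

\paragraph{Proof.} The constants below do not depend on $n$, $a$ or $P$. Put $\Theta=9/(na)$, $H=1+\eta$, $f_1=-\varphi_h*\eta$, $f_2=-\varphi_v*\eta_x$, and
$$
\phi(t)=\sum_kk^2m_k|U_k(t)|,\qquad\Phi(t)=\int_0^t\phi .
$$
By \eqref{dom}, the functions $f_1,f_2$ and their first derivatives in $x$ are bounded by $C\phi$.

\emph{Step 1: size of the solution.} Let $t<T^*$ and $t\le2\Theta$, and suppose $|U|\le1/2$ up to time $t$. The energy $E=\frac12\int(Hu^2+\eta^2+\eta\,\varphi_v*\eta)$ satisfies
$$
\dot E=\int\big(\tfrac12u^2+\eta+\varphi_v*\eta\big)f_1\le\tfrac12\int u^2f_1\le CE^{3/2}.
$$
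Since $a\Theta=9/n$ is small, we get $\norm U_{L^2}\le Ca$, and hence $|F_k|\le C|k|a^2$. By \eqref{mono}, the modes $|k|\ge n$ contribute at most $Ca^2\Theta\le Ca/n$ to $\Phi$. We apply \eqref{duh} to the other modes, and obtain
\begin{equation}\label{Phi}
\Phi(t)\le\frac{Ca}n+Cn^2\sum_{|k|<n}\Big(|U_k(0)|+\int_0^t|F_k|\Big)\le Cn^3a .
\end{equation}
Let $S^\pm=u\pm2(\sqrt H-1)$ and $D^\pm=\partial_t+(u\pm\sqrt H)\partial_x$. Then $D^\pm S^\pm=f_2\pm f_1/\sqrt H$, so
\begin{equation}\label{sup}
\norm{U(t)}_{L^\infty}\le C(a+\Phi(t))\le C/n .
\end{equation}
The condition $|U|\le1/2$ therefore persists. It remains to rule out $T^*>2\Theta$, which we now assume.

\emph{Step 2: bounds on the slopes.} Let $W^\pm=H^{-1/4}\partial_xS^\pm$. We differentiate the equation for $S^+$ and use
$$
\partial_x(u+\sqrt H)=\tfrac34\partial_xS^++\tfrac14\partial_xS^-,\qquad D^+H=f_1-H\partial_xS^- .
$$
For $W=W^+$ this gives
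\begin{align*}
D^+W={}&-\tfrac34H^{1/4}W^2-\frac{f_1}{2H}W+H^{-1/4}\partial_xf_2+H^{-3/4}\partial_xf_1\\
&+\tfrac14H^{-9/4}f_1^2+\tfrac15f_1D^+(H^{-5/4}-1).
\end{align*}
Hence $D^+W\le-W^2/2+g$, where $g=C\phi+\frac15f_1D^+(H^{-5/4}-1)$.

Fix $t_1\le2\Theta$. As $\partial_tf_1=\varphi_h*((Hu)_x-f_1)$, we have $|f_1|+|D^+f_1|\le C\norm U_{L^2}\le Ca$. We integrate by parts along a characteristic and use \eqref{sup}. The integral of $g$ over any subinterval of $[0,t_1]$ is then at most $I=C(a+\Phi(t_1))$ in absolute value. In particular $W\le Cna+I$.

Suppose that $W(t)<-2I$ on some characteristic. Then $Z(t')=W(t')-\int_t^{t'}g$ is non-increasing, and $W\le Z+I\le Z/2$. So $\dot Z\le-Z^2/8$. As $Z$ stays finite up to $t_1$, we must have $|W(t)|\le8/(t_1-t)$. The symmetry $(x,u)\mapsto(-x,-u)$ exchanges $W^+$ and $W^-$. Thus, for $0\le t<t_1$,
\begin{equation}\label{slope}
-\max\Big(2I,\frac8{t_1-t}\Big)\le W^\pm(t,x)\le Cna+I .
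\end{equation}
With $t_1=2\Theta$ and \eqref{Phi}, this gives $\norm{U_x}_{L^\infty}\le Cn^3a$ on $[0,\Theta]$.

\emph{Step 3: the low frequencies stay small.} Now let $t_1$ be the largest time in $[0,\Theta]$ with $\Phi(t_1)\le a$. By \eqref{slope} and the last bound,
\begin{equation}\label{logn}
\int_0^{t_1}\norm U_{C^1}\,dt\le C\int_0^{t_1}\min\Big(n^3a,\ na+\frac1{t_1-t}\Big)dt\le C\log n .
\end{equation}
The translate $\tilde U(t,x)=U(t,x+2\pi/n)$ is also a solution. Let $(\zeta,z)=U-\tilde U$, and let $\bar H,\bar u$ be the averages of the two depths and of the two velocities. Then
$$
\zeta_t+(\bar Hz+\bar u\zeta)_x=-\varphi_h*\zeta,\qquad z_t+(\bar uz+\zeta+\varphi_v*\zeta)_x=0 .
$$
Integration by parts shows that $\mathcal E=\int(\bar Hz^2+\zeta^2+\zeta\,\varphi_v*\zeta)$ satisfies $\dot{\mathcal E}\le C\norm U_{C^1}\mathcal E$. By \eqref{mono} and \eqref{logn},
$$
\norm{U-\tilde U}_{L^2}\le n^{C_2-P}a\qquad\text{on }[0,t_1],
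$$
with $C_2$ independent of $P$.

The translation multiplies $F_k$ by $e^{2\pi ik/n}$, and $|1-e^{2\pi ik/n}|\ge4/n$ for $0<|k|<n$. For these $k$ we therefore have
$$
|F_k|\le Cn^2\norm U_{L^2}\norm{U-\tilde U}_{L^2}\le Cn^{2+C_2-P}a^2 .
$$
The first inequality in \eqref{Phi} now gives $\Phi(t_1)\le Ca/n+Cn^{4+C_2-P}a$. We choose $P=C_2+5$. Then $\Phi(t_1)<a$, so $t_1=\Theta$, and \eqref{slope} gives $W^\pm(0,x)\ge-8na/9$ for all $x$.

On the other hand $|u_n+\eta_n|^2+|u_n-\eta_n|^2=2a^2$ at time $0$, and $W^\pm(0,\cdot)=(u\pm\eta)_x+O(na^2)$. By \eqref{mono}, one of $W^\pm(0,\cdot)$ takes a value below $-na$. This contradiction proves the lemma.

\subsection{The chain of frequency doublings}

We fix $s=P+20$. From now on the constants may depend on $s$.

\begin{lem}\label{lem3}
Suppose that $\mu(r)\le r^3$ for large $r$. There is $N_1$ with the following property. Let $N\ge N_1$ and $J\ge1$ be integers, and $n=2^JN$. Let $\Psi\in C^2([N,2n])$ satisfy
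\begin{equation}\label{Psi}
\Psi(2r)-2\Psi(r)=\mu(r)\ \text{ on }[N,n],\qquad\Psi''(r)\ge\frac{8s\log r}{Nr}\ \text{ on }[N,2n].
\end{equation}
Put
$$
w_0(r)=\frac{\Psi(2n)-\Psi(n)}n\,r-\Psi(r),\qquad T=\frac{n^{-s}}{m_n}.
$$
Then, for some $0<\eps\le2N^6e^{-w_0(N)}$, the solution with data $(\eps\cos Nx,0)$ is smooth with $|U|\le1/2$ on $[0,T]$, and
\begin{equation}\label{final}
|U_n(T)|=n^4m_n,\qquad\sum_{k\ne\pm n}|k||U_k(T)|\le n^{17-s}m_n .
\end{equation}
\end{lem}

\paragraph{Proof.} We work with the Galerkin system, with $K\ge n$. The constants do not depend on $N,J,\Psi$ or $K$, so for $k\ge N\ge N_1$ any constant can be absorbed by one power of $k$. Only multiples of $N$ are excited. We put
$$
\mathcal M=\{N,2N,3N,\dots,n\},\qquad\mathcal D=\{N,2N,4N,\dots,n\}.
$$

\emph{Step 1: the weight.} The function $w_0$ is concave, and
$$
2w_0(r)-w_0(2r)=\mu(r),\qquad w_0(n)=w_0(2n)=\mu(n).
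$$
So $w(r)=w_0(\min(r,n))$ is non-decreasing, and $w\le w_0$ on $[N,2n]$. Also $w\ge\mu$ on $[N,n]$, because there $w_0(2r)\ge w(2r)\ge w_0(r)$.

Let $\tau_j=1/m_j$ for $j<n$, and $\tau_n=T$. We claim that, for $j\le l$ in $\mathcal M$,
\begin{equation}\label{key}
\tau_je^{-w(j)-w(l)}\le l^{-s}e^{-w(j+l)}\qquad\text{unless }j=l\le n/2 .
\end{equation}
If $j<l$, then $j(l-j)\ge Nl/2$, and by \eqref{Psi}
\begin{align*}
w_0(j)+w_0(l)-w_0(j+l)-\mu(j)&=\int_j^l\!\!\int_0^j\Psi''(r+r')\,dr'dr\\
&\ge j(l-j)\frac{4s\log l}{Nl}\ge s\log l .
\end{align*}
If $j=l$ and $n<2l<2n$, the left side of \eqref{key} is $e^{-w_0(2l)}$, and
$$
w_0(2l)-w_0(n)\ge\frac{2s\log n}{Nn}(2l-n)(2n-2l)\ge s\log n .
$$
If $j=l=n$, \eqref{key} holds by the definition of $T$. This proves the claim.

We also have $\mu'(r)=2\int_r^{2r}\Psi''\ge8s\log(2r)/N$ on $[N,n]$. Hence
\begin{equation}\label{gap}
m_k\le k^{-8s}m_{k-N}\qquad(k\in\mathcal M,\ k>N).
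\end{equation}

\emph{Step 2: good amplitudes.} For $k\in\mathcal D$ let $t_k=k^{-s}/m_k$. By \eqref{gap} these times increase to $t_n=T$, and $m_kt_{2k}\ge k^{7s}$ for $k<n$. Define
$$
A_k=e^{w(k)}\Big(|U_k(0)|+\int_0^T|F_k|\Big)\quad(k\in\mathcal M),\qquad a_k=e^{w(k)}|U_k(t_k)|\quad(k\in\mathcal D).
$$
Call $\eps\ge0$ \emph{good} if the solution exists on $[0,T]$ and
$$
A_k\le k^6\quad(k\in\mathcal M),\qquad a_n\le n^4 .
$$
Fix a good $\eps$. In Steps 3 to 6 we show that in fact $A_k<k^6$ for all $k\in\mathcal M$.

By \eqref{duh},
\begin{equation}\label{basic}
\sup_{[0,T]}|U_k|\le CA_ke^{-w(k)},\qquad\int_0^T|U_k|\le CA_k\tau_ke^{-w(k)}.
\end{equation}
We combine this with \eqref{key}. For the pairs $j\le l$ allowed there,
\begin{equation}\label{pairs}
\int_0^T|U_j||U_l|\le Cl^{12-s}e^{-w(j+l)} .
\end{equation}
The case $l=n$ of \eqref{key} reads $\tau_je^{-w(j)}\le n^{-s}$, so also
\begin{equation}\label{L1}
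\sum_{k\in\mathcal M}\int_0^T|U_k|\le Cn^{7-s}.
\end{equation}

\emph{Step 3: frequencies above $n$.} Put
$$
x_k=e^{\theta(t)|k|}|U_k|_k,\qquad X=\sum_kx_k,\qquad Y=\sum_{|k|>n}x_k,
$$
where $\theta(0)=2/n$ and $\dot\theta=-C_3X$. Suppose $\theta\ge1/n$ up to some time. In $\dot Y$, the interactions that involve a frequency above $n$ contribute at most $CX\sum_{|k|>n}|k|x_k$. The term in $\dot\theta$ absorbs them if $C_3$ is large. What remains is
$$
\dot Y\le Cn\sum_{j,l\in\mathcal M,\ j+l>n}|U_j||U_l|,\qquad Y(0)=0 .
$$
By \eqref{pairs} and \eqref{L1},
\begin{equation}\label{tail}
\sup Y\le Cn^{15-s}m_n,\qquad\int X\,dt\le Cn^{7-s}.
\end{equation}
So $\theta$ stays above $1/n$, and \eqref{tail} holds on $[0,T]$. Since $e^{-w(k)}\le m_k$ on $\mathcal M$ and $m$ decays rapidly, \eqref{basic} and \eqref{tail} also give $|U|\le1/2$.

\emph{Step 4: frequencies outside the chain.} For $k\in\mathcal M$ write
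$$
F_k=-ikQ(U_{k/2},U_{k/2})+F_k^\sharp ,
$$
with $U_{k/2}=0$ and $A_{k/2}=0$ if $k/2\notin\mathcal M$. Each term of $F_k^\sharp$ either involves a frequency above $n$, or involves the frequencies $l$ and $k-l$, with $l\in\mathcal M$ and $l>k/2$. In the second case $j=|k-l|<l$ and $j+l\ge k$. So \eqref{pairs} and \eqref{tail} give
\begin{equation}\label{sharp}
e^{w(k)}\int_0^T|F_k^\sharp|\le Ck\sum_{l>k/2}l^{12-s}+Cn^{23-2s}\le k^{-5}.
\end{equation}
If $k\notin\mathcal D$, then $k/2\notin\mathcal D$, and $A_k\le CkA_{k/2}^2+k^{-5}$ by \eqref{basic} and \eqref{sharp}. By induction, $A_k\le k^{-2}$ on $\mathcal M\setminus\mathcal D$.

\emph{Step 5: each mode of the chain is nearly a free wave.} Let $k\in\mathcal D$ with $k<n$. Put
$$
V_k(t)=e^{(t-t_k)L_k}U_k(t_k),\qquad R_k=U_k-V_k,\qquad\langle f\rangle_k^2=e^{w(2k)}\int_0^T|f|^2 .
$$
Note that $e^{w(2k)}=m_ke^{2w(k)}$. By \eqref{group}, $|V_k(t)|\le Ca_ke^{-w(k)}e^{-m_kt/2}$, so $\langle V_k\rangle_k\le Ca_k$. By \eqref{basic}, $a_k\le Ck^6$. We claim that
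\begin{equation}\label{free}
\langle R_k\rangle_k\le k^{-2}.
\end{equation}
On $[0,t_k]$ we have $|R_k|\le Ck^6e^{-w(k)}$. On $[t_k,T]$ we apply \eqref{duh} to $R_k$, which solves the same equation as $U_k$ and vanishes at $t_k$. This gives
$$
\langle R_k\rangle_k\le Ck^{6-s/2}+CB_k,\qquad B_k=e^{w(k)}\int_{t_k}^T|F_k| .
$$
By \eqref{sharp}, $B_N\le N^{-5}$, so \eqref{free} holds for $k=N$. If it holds for $k$, then
$$
B_{2k}\le Ck\big(k^{-4}+k^{12}e^{-m_kt_{2k}}\big)+k^{-5}\le Ck^{-3},
$$
so it holds for $2k$ when $2k<n$. This proves \eqref{free}. Together with \eqref{sharp}, it yields
\begin{equation}\label{main}
e^{w(2k)}\int_0^T\big|F_{2k}+2ikQ(V_k,V_k)\big|\le1+a_k,\qquad A_{2k}\le Ck(1+a_k^2).
\end{equation}

\emph{Step 6: a lower bound for each doubling.} Keep $k$ as in Step 5, and write
$$
V_k(t)=c_+e^{\lambda_k^+t}e_k^++c_-e^{\lambda_k^-t}e_k^- .
$$
Suppose $|c_+|\ge|c_-|$, so that $|c_+|\ge c|U_k(t_k)|$. In the other case the signs are exchanged below, and $3/4$ becomes $-3/4$. For signs $\iota,\iota'$, let $q_{\iota\iota'}$ be the coordinate of $Q(e_k^\iota,e_k^{\iota'})$ along $e_{2k}^+$. These numbers are bounded, and $q_{++}\to3/4$ as $k\to\infty$, because
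$$
Q\big((1,1),(1,1)\big)=\tfrac34(1,1)+\tfrac14(1,-1).
$$
By Duhamel's formula, the forcing $-2ikQ(V_k,V_k)$ contributes
\begin{equation}\label{res}
-2ik\,e^{\lambda_{2k}^+t_{2k}}\sum_{\iota,\iota'}q_{\iota\iota'}c_\iota c_{\iota'}\frac{e^{z_{\iota\iota'}t_{2k}}-1}{z_{\iota\iota'}},\qquad z_{\iota\iota'}=\lambda_k^\iota+\lambda_k^{\iota'}-\lambda_{2k}^+,
\end{equation}
to the coordinate of $U_{2k}(t_{2k})$ along $e_{2k}^+$.

We have $|e^{\lambda_{2k}^+t_{2k}}|\ge1/2$. Also $\operatorname{Re}z_{\iota\iota'}\le-m_k/2$, so $|e^{z_{\iota\iota'}t_{2k}}|\le1/2$. By \eqref{dom}, $\lambda_k^\pm=\mp ik+O(km_k)$. Thus $|z_{++}|\le Ckm_k$, while the other three $z_{\iota\iota'}$ have modulus at least $k$. The modulus of \eqref{res} is therefore at least $(c/m_k-C)|c_+|^2$, and $m_k$ is small. With \eqref{main} we obtain $a_{2k}\ge ca_k^2-C(1+a_k)$, and hence
$$
a_k^2\le C(1+a_{2k}).
$$

We start from $a_n\le n^4$ and go down the chain. If $a_{2k}\le(2k)^4$, then $a_k\le Ck^2\le k^4$, and \eqref{main} gives $A_{2k}\le Ck^5<(2k)^6$. Finally $F_N=F_N^\sharp$, so \eqref{group} and \eqref{sharp} give $A_N\le C(1+a_N)<N^6$.

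\emph{Step 7: choice of $\eps$.} The value $0$ is good. Every good value is at most $2N^6e^{-w(N)}$, since $|U_N(0)|=\eps/2$. The good set is closed, because the corresponding solutions are uniformly bounded. Let $\eps$ be its largest element. All the inequalities on $A_k$ are strict. If $a_n<n^4$, slightly larger values would be good, by continuous dependence. So $a_n=n^4$, which is the first part of \eqref{final}.

For the second part, let $Z=\sum_{0<|k|<n}|U_k|_k$. The frequencies $\pm n$ alone produce none of these modes. So \eqref{diff} and \eqref{gap} give
$$
\dot Z\le-c_0m_{n-N}Z+CnX(Z+Y).
$$
We have $m_{n-N}T\ge n^{7s}$ and $m_n\ge e^{-n^3}$. Gronwall's lemma and \eqref{tail} then yield
$$
Z(T)\le Ce^{-c_0n^{7s}}+C\sup Y\le Cn^{15-s}m_n .
$$
Since $\theta\ge1/n$, the sum in \eqref{final} is at most $n(Z(T)+Y(T))\le n^{17-s}m_n$.

We now let $K\to\infty$ along a subsequence for which the amplitudes and the solutions converge. The limit satisfies \eqref{final}. Its amplitude is positive, since $U_n(T)\ne0$. The lemma is proved.

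\subsection{Proof of theorem \ref{thm2}}\label{sec:proof2}

For large $r$ we have $r\mu'(r)\ge4$, so $m_k\le(n/k)^4m_n$ for $k\ge n$ and $n$ large. Hence $a=n^4m_n$ satisfies the first condition in \eqref{mono}. Moreover \eqref{final} implies the second. By Lemma \ref{lem2}, every solution provided by Lemma \ref{lem3} with $N$ large forms a shock, and
\begin{equation}\label{life}
T^*\le(n^{-s}+18n^{-5})/m_n\le1/m_n .
\end{equation}

The function $\nu(r)=r\mu''(r)$ is eventually monotone, hence eventually of one sign. So $\mu'$ has a limit $\ell\in[0,\infty]$.

If $\ell=\infty$, no doubling is needed. Lemma \ref{lem2} applies directly with $n=N$ and $\eps=2N^4m_N$, and $\eps e^{\rho N}\to0$ as $N\to\infty$.

Let $\ell<\infty$, so that $\mu(r)=O(r)$. Then $\int^\infty|\nu(r)|\,dr/r<\infty$, and $|\nu|$ eventually decreases to $0$. For large $r$ define $\Psi$ by
$$
r\Psi''(r)=\frac\ell{2\log2}-\frac12\sum_{j\ge0}\nu(2^jr).
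$$
By comparison with the integral, the series converges uniformly and its sum tends to $0$. We have
$$
\Psi'(2r)-\Psi'(r)=\frac\ell2-\frac12\int_r^\infty\mu''=\frac{\mu'(r)}2 .
$$
So $\Psi(2r)-2\Psi(r)=\mu(r)$ for a suitable additive constant in $\Psi$. If $\ell>0$, then $r\Psi''$ has a positive limit. If $\ell=0$, then $\nu\le0$ for large $r$, and
$$
r\Psi''(r)\ge\frac1{2\log2}\int_r^\infty|\nu(\xi)|\frac{d\xi}\xi=\frac{\mu'(r)}{2\log2}.
$$
In both cases $r\Psi''(r)\ge c/\Lambda_p(r)$ for large $r$.

Take $J=\lfloor N^{1/4}\rfloor$. For large $N$ we have $N^{1/4}/2\le\log n\le\log(2n)\le N^{1/4}$. On $[N,2n]$,
$$
Nr\Psi''(r)\ge cN/\log^2r\ge cN^{1/2}\ge8s\log r ,
$$
so Lemma \ref{lem3} applies. Since $w_0$ is concave and $w_0'(n)\ge0$,
\begin{align*}
w_0(N)&=\mu(N)+w_0(2N)-w_0(N)\ge N\big(\Psi'(n)-\Psi'(2N)\big)\\
&\ge cN\big(\log_{p+1}n-\log_{p+1}(2N)\big).
\end{align*}
The last bracket is at least $\log_p(N^{1/4}/2)-\log_{p+1}(2N)$, which tends to infinity. Therefore $\norm{U^0}_\rho\le2N^6e^{\rho N-w_0(N)}\to0$, and the theorem is proved.

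\section{The Gaussian observer}\label{sec:gauss}

\subsection{Shocks from one fixed mode}

We return to the kernels of \cite{AB},
$$
\varphi_h=\beta_he^{-\alpha_h(x^2+y^2)},\qquad\varphi_v=\beta_ve^{-\alpha_v(x^2+y^2)}.
$$
In Theorem \ref{thm2} the initial frequency grows as the amplitude decreases. One might hope that small errors with a fixed finite spectrum are safe, since for them the linearized error decays exponentially. They need not be.

\begin{thm}\label{thm3}
Let $\beta_h>0$, $\beta_v\ge0$ and $0<\alpha_v\le\alpha_h$. Let $U^0$ be an admissible trigonometric polynomial with frequencies in $|k|\le N$, where $N\ge1$. Then the lifespan $T^*_\eps$ of the solution with data $\eps U^0$ satisfies
\begin{equation}\label{gauss}
\liminf_{\eps\to0^+}\ \frac{\log T^*_\eps}{\log^2\eps}\ \ge\ \frac{16\,\alpha_h}{9N^2}.
\end{equation}
There is $N_0$, depending only on the kernels, such that equality holds for $U^0=(\cos Nx,0)$ and every integer $N\ge N_0$. For this $U^0$, a shock forms for a sequence of amplitudes tending to $0$.
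\end{thm}

The case $\alpha_v=\alpha_h$ is the one used in the simulations of \cite{AB}. The constant in \eqref{gauss} does not involve $\beta_h$ or $\beta_v$. Larger gains thus do not remove the shocks, whereas the cut-off of Proposition \ref{prop1} does, however large its radius.

\subsection{Proof of theorem \ref{thm3}}

Here $\mu(r)=\gamma r^2-\log m_0$, with $\gamma=1/(4\alpha_h)$. The right side of \eqref{gauss} is $4/(9\gamma N^2)$.

For the lower bound, let $n>0$ be real and $T=e^{\gamma n^2}$. Put
$$
\tilde w(r)=\tfrac\gamma2\,r(3n-r)+|\log m_0|,\qquad w(r)=\tilde w(\min(r,n)).
$$
Then $w\ge0$ is concave and non-decreasing, and $w\le\tilde w$ on $[0,2n]$. For $r\le n$ we get $2w(r)-w(2r)\ge\gamma r^2+|\log m_0|\ge\mu(r)$. For $r\ge n$ we get $2w(r)-w(2r)\ge\gamma n^2=\log T$. So \eqref{wcond} holds.

We apply Lemma \ref{lem1} with $\theta_0=1$. We have $X_0\le C\eps e^{3\gamma nN/2}$, with $C$ depending on $U^0$ but not on $n$. We may therefore take
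$$
n=\frac2{3\gamma N}\log\frac1\eps-O(1).
$$
Then $\log T^*_\eps\ge\gamma n^2$, which gives \eqref{gauss}.

For the upper bound, \eqref{dom} holds because $\alpha_v\le\alpha_h$. Take $\Psi(r)=\gamma r^2/2+\log m_0$. If $N$ is large, \eqref{Psi} holds for every $J\ge1$. We fix such an $N$ and let $J\to\infty$. Then $w_0(N)=3\gamma nN/2+O(1)$. Lemma \ref{lem3} and the first paragraph of subsection \ref{sec:proof2} give amplitudes $\eps_J$ for which a shock forms. By \eqref{life},
$$
\log\frac1{\eps_J}\ge\frac32\gamma nN-O(1),\qquad\log T^*_{\eps_J}\le\gamma n^2+O(1).
$$
So $\eps_J\to0$, and along this sequence the quotient in \eqref{gauss} is at most $4/(9\gamma N^2)+o(1)$. The theorem is proved.

\section{Conclusion}\label{sec:ccl}

The non-linear terms restrict the choice of the kernel in a way that the linearized error equation does not show. Near rest and under \eqref{dom}, the exact restriction on the scale of powers and iterated logarithms is the integral condition \eqref{DC}. Compactly supported kernels with a positive decreasing transform satisfy it, and the Gaussian does not.

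The following points remain open.
\begin{enumerate}
\item We do not prove that \eqref{DC} is necessary for every monotone $\mu$. Theorem \ref{thm2} needs some regularity, and a divergence at least as fast as an iterated logarithm.
\item Theorem \ref{thm3} gives shocks for $N\ge N_0$ and for a sequence of amplitudes. We do not know whether they form for every $N$, or for every small amplitude.
\item The shocks of Theorem \ref{thm3} are very weak and very late. They rule out convergence as a smooth solution, but they say nothing about weak solutions after the shock, or about a scheme on a fixed grid.
\item Moving reference states, and convolutions truncated at the walls, are not treated.
\end{enumerate}

\end{document}
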